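# SPARSE QUANTUM LASSO: TIGHT QUERY BOUNDS VIA WORKING-SET FRANK–WOLFE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how much a sparse solution helps a quantum algorithm for Lasso. On arbitrary high-dimensional inputs, the quantum query complexity is $\widetilde\Theta(\sqrt d\,\epsilon^{-3/2})$, but the known hard inputs need about $1/\epsilon$ nonzero coefficients. Suppose instead that some $s$-sparse vector is $\epsilon/2$-optimal and that the design has restricted eigenvalue $\kappa$. For $\log_2(1/\epsilon)\le s\le1/\epsilon$, $d\ge\epsilon^{-8}$, $N\gtrsim\epsilon^{-2}\log d$, and $\kappa$ below an absolute constant, we prove that the complexity is

$$\widetilde\Theta\Big(\sqrt{d/\epsilon}\,\cdot\min\{s/\kappa,\;1/\epsilon\}\Big).$$

Good conditioning thus lowers the accuracy exponent from $3/2$ to $1/2$. Without conditioning, logarithmic sparsity is as hard as the general problem, although it saves classical algorithms a factor of nearly $1/\epsilon$. The algorithm combines randomized threshold searches with a working set and a decreasing penalty. The lower bound hides each signal in two almost opposite columns that are too expensive to match. For every fixed $s$, a second algorithm beats the exponent $3/2$ with no assumption on the design. We also show that the possible saving in the exponent is $O(1/s)$.

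## 1 INTRODUCTION

Given $X\in[-1,1]^{N\times d}$ and $y\in[-1,1]^N$, Lasso (Tibshirani, 1996) is the problem

$$L^\star:=\min_{\|\theta\|_1\le1}L(\theta),\qquad L(\theta):=\frac1N\|X\theta-y\|_2^2. \tag{1}$$

An algorithm queries entries of $X$ and $y$ and must return a feasible vector of loss at most $L^\star+\epsilon$. Lasso is used when a few features are expected to explain the labels. Its statistical theory is accordingly stated in terms of a sparsity $s$ and a restricted eigenvalue $\kappa$ (Bickel et al., 2009).

Classically, sparsity helps on every design. General inputs need $\widetilde\Theta(d\epsilon^{-2})$ queries in high dimension (Hazan & Koren, 2012; Chen & de Wolf, 2023). If an $s$-sparse near-minimizer exists, $\widetilde O(ds/\epsilon)$ queries suffice (Section 2).

The quantum bounds for (1) contain neither parameter. Chen & de Wolf (2023) (CdW) proved a lower bound of $\Omega(\sqrt d\,\epsilon^{-3/2})$, and the Adaptive Quantum Frank–Wolfe algorithm (AQFW) of Anonymous (2026) matches it up to logarithms. That lower bound forces the algorithm to locate $\Theta(1/\epsilon)$ hidden columns. It leaves open whether the cost remains when a few columns suffice.

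Table 1: Query bounds for (1) in high dimension, up to logarithmic factors. The promises (S) and (RE) are stated in Definition 3.1.

| Work | Access | Promise | Upper bound | Lower bound |
|---|---|---|---|---|
| From Audibert (2007) | classical | (S) | $ds/\epsilon$ | — |
| CdW | quantum | none | $\sqrt d\,\epsilon^{-2}$ | $\sqrt d\,\epsilon^{-3/2}$ |
| Anonymous (2026) | quantum | none | $\sqrt d\,\epsilon^{-3/2}$ | — |
| Corollary 4.3 | quantum | (S), (RE), $s\ge\log_2\frac1\epsilon$ | $\sqrt{d/\epsilon}\,\min\{s/\kappa,1/\epsilon\}$ | matching |
| Theorem 4.4 | quantum | (S), fixed $s\ge6$ | $\sqrt d\,\epsilon^{-\frac32(1-3^{-s})}$ | $\sqrt d\,\epsilon^{-3/2+50/s}$ |

We make three contributions.

1. *A faster algorithm for sparse inputs.* Theorem 4.1 uses $\widetilde O((s/\kappa)\sqrt{d/\epsilon})$ queries in high dimension. This improves on AQFW by the factor $\kappa/(s\epsilon)$.
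2. *A matching lower bound.* Theorem 4.2 shows that the dependence on each of $d,\epsilon,s,\kappa$ is necessary. In particular, the factor $1/\kappa$ is needed even with unlimited computation and dense output.
3. *Bounded sparsity without conditioning.* Theorem 4.4 improves on AQFW by a power of $\epsilon$ for each fixed $s$. It also shows that no fixed power can be saved for all $s$.

Section 2 discusses earlier work, and Section 3 sets up the problem. Section 4 gives the algorithm and the main theorems. Section 5 proves convergence, and Section 6 constructs the hard inputs. The appendices contain the remaining proofs.

## 2 RELATED WORK

**Quantum Lasso.** Anonymous (2026) balance search effort across randomly chosen thresholds. Their analysis shows that a search either lowers the loss or gains weight on an optimal solution. We take both ideas from them. From CdW we take approximate minimum finding and the use of slightly biased columns in lower bounds. Quantum matching pursuit (Bellante et al., 2025) and quantum path-following (Doriguello et al., 2025) do exploit sparsity. However, they use other access models, incoherence assumptions, or output guarantees, and they do not determine the query complexity of (1).

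**Classical sparse regression.** The star estimator of Audibert (2007) returns a convex combination of $K$ given bounded predictors. With $n$ samples, its risk exceeds that of the best one by $O(\log K/n)$ with constant probability. Applied to a net of $(d/\epsilon)^{O(s)}$ sparse feasible vectors, it gives the first row of Table 1. Zhang et al. (2014) show that polynomial-time estimators with sparse output must pay for a small restricted eigenvalue. Their result assumes $\mathsf{NP}\not\subseteq\mathsf{P/poly}$, whereas our query bound is unconditional. Our algorithm also uses three classical devices: full reoptimization over a working set (Shalev-Shwartz et al., 2010), subsampled direction search (Kerdreux et al., 2018), and a decreasing penalty (Xiao & Zhang, 2013).

**Quantum query techniques.** Our two planted lower bounds track the Fourier expansion of the algorithm's state, following Zhandry (2019) and Belovs (2026). The first combines a bias-detection bound with the $B^{2/3}$ barrier familiar from element distinctness (Aaronson & Shi, 2004). The second concerns narrow DNF formulas. For constant width, its qualitative form follows from Sherstov (2022); we include a proof because we need the dependence on the width. The batching in Theorem 4.4 follows Buhrman et al. (2005).

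## 3 PRELIMINARIES: THE PROMISE AND THE RESTRICTED PROBLEM

**Query model.** Entries of $X$ and $y$ can be queried in superposition, and only these queries are counted. As in CdW, we ignore the rounding of real numbers. Algorithms must succeed with probability at least $2/3$. We assume $\epsilon\le1/4$, and $\widetilde O$ hides powers of $\log(ds/(\kappa\epsilon))$, with $\kappa$ omitted when it is zero or below $\epsilon$ in Corollary 4.3. Write $\|z\|_X^2:=\|Xz\|_2^2/N$ and $g(\theta):=L(\theta)-L^\star$.

**Definition 3.1** (Sparse inputs). For $\kappa\in[0,1]$, the class $\mathcal P(s,\kappa,\epsilon)$ consists of the inputs satisfying both conditions below.

- **(S)** Some feasible $u$ with at most $s$ nonzero entries has $g(u)\le\epsilon/2$.
- **(RE)** If $|J|\le s$ and $\|z_{J^c}\|_1\le3\|z_J\|_1$, then $\|z\|_X^2\ge\kappa\|z_J\|_2^2$.

Condition (RE) is vacuous for $\kappa=0$. The output is not required to be sparse.

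**Working sets and violations.** For a penalty $\lambda\ge0$, let $F(\theta):=L(\theta)+\lambda\|\theta\|_1$. For $S\subseteq[d]$, fix a minimizer $\theta_S$ of $F$ among feasible vectors supported in $S$, and put $\Phi(S):=F(\theta_S)$. Define the *violations*

$$v_0(\theta):=\langle\nabla L(\theta),\theta\rangle+\lambda\|\theta\|_1,\qquad v_j(\theta):=|\partial_jL(\theta)|-\lambda+v_0(\theta).$$

We abbreviate $v_j(S):=v_j(\theta_S)$ and $V_r:=\{j\in[d]:v_j(S)\ge r\}$.

**Lemma 3.2** (Restricted problem; proof in Appendix A).

(i) We have $v_j(S)\le0$ for $j\in S$ and $v_j(S)\le4$ for all $j$. If $v_j(S)>0$, then $\Phi(S\cup\{j\})\le\Phi(S)-v_j(S)^2/16$.

(ii) Every feasible $u$ satisfies $\Phi(S)-F(u)\le\sum_{j\notin S}|u_j|\,v_j(S)$.

(iii) If $\theta$ is feasible, supported in $S$, and $F(\theta)\le\Phi(S)+\delta$, then $\|\theta-\theta_S\|_X^2\le\delta$ and $|v_j(\theta)-v_j(S)|\le4\sqrt\delta+\delta$.

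**Proposition 3.3** (Estimation and selection; Brassard et al., 2002; CdW, full version, Theorem 2.4). The mean of a bounded variable evaluated with $O(1)$ queries can be estimated coherently to error $\zeta$ with $\widetilde O(1/\zeta)$ queries. Given coherent $\zeta$-accurate estimators of $(v_j)_{j\in U}$, an index within $2\zeta$ of the maximum can be found with $\widetilde O(\sqrt{|U|})$ estimator calls. Both failure probabilities can be made inverse polynomial.

For an explicit feasible $\theta$, both $\partial_jL(\theta)$ and $\langle\nabla L(\theta),\theta\rangle$ are such means: sample a uniform row, and sample columns with probabilities $|\theta_j|$. The proposition therefore applies to $v_j(\theta)$.

**Proposition 3.4** (Composition; Høyer et al., 2007; Reichardt, 2011; Kimmel, 2013). For partial Boolean functions, bounded-error quantum query complexity satisfies $Q(f_1\circ f_2)=\Theta(Q(f_1)Q(f_2))$.

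## 4 ALGORITHM

### 4.1 MAIN CHALLENGES AND ALGORITHM DESIGN

Set $m:=s/\kappa$, and suppose the current error is of order $H$.

**Keeping the useful slopes large.** The error is controlled by the violations on the part of $u$ outside the working set. In general that part has $\ell_1$ mass up to one, so violations as small as $H$ matter. With a penalty $\lambda\asymp\sqrt{H/m}$, condition (RE) bounds the missing mass by $O(\sqrt{mH})$. Only violations of order $\sqrt{H/m}$ or more then matter, and $O(m)$ additions to $S$ suffice.

**Avoiding full searches.** A full search for each addition would cost $m^{3/2}\sqrt{d/H}$ in total. We instead search a random fraction of about $1/m$ of the columns. If violators are plentiful, the sample contains one and the objective drops. If they are scarce, a sampled violator has no competitor, so missing coordinates of $u$ are found at a steady rate.

**Balancing thresholds.** A search at precision $r$ has cost proportional to $1/r$. We choose $r$ with probability proportional to $r$, so all thresholds contribute equally to the expected search cost.

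### 4.2 ALGORITHM

The subroutine $\mathrm{Draw}(S,k,r)$ puts each column into a set $U$ independently with probability $1/k$. Unless $U$ is empty, it returns some $j\in U$ with $v_j(S)\ge\max_{i\in U}v_i(S)-r/4$. Below, $C$ is a large absolute constant.

> **Algorithm 1:** $\mathrm{SparseLasso}(m,\epsilon)$
>
> Set $S\leftarrow\varnothing$ and $k\leftarrow\lceil2m\rceil$. Let $H_0=4^i\epsilon\in[1/4,1)$ with $i$ an integer.
>
> **For** $H=H_0,H_0/4,\dots,\epsilon$, set $\lambda\leftarrow\sqrt{H/m}/64$ and $\rho\leftarrow\lambda/40$. Repeat the following steps $\lceil C(k/\rho)\log(1/\epsilon)\rceil$ times.
>
> 1. Choose $r\in\{\rho,2\rho,4\rho,\dots\}\cap[\rho,4]$ with probability $r/8$. With the remaining probability, skip this iteration.
> 2. Set $j\leftarrow\mathrm{Draw}(S,k,r)$. If nothing is returned, skip step 3.
> 3. Estimate $v_j(S)$ to error $\rho/16$. Add $j$ to $S$ if the estimate is at least $3\rho/16$.
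>
> **Return** a feasible $\theta$ supported in $S$ with $F(\theta)\le\Phi(S)+(\rho/160)^2$.

### 4.3 MAIN THEOREMS

**Theorem 4.1** (Upper bound). Let $\kappa>0$ and $m=s/\kappa$. For all $N$ and $d$, Algorithm 1 solves Lasso on $\mathcal P(s,\kappa,\epsilon)$ with

$$\widetilde O\big(m\sqrt{d/\epsilon}+m^3/\epsilon\big)$$

queries. Its output has $O(m\log(1/\epsilon))$ nonzero entries.

**Theorem 4.2** (Lower bound). Let $w\ge2$ be even, and suppose that

$$\kappa\le(2^{70}w)^{-w},\qquad 2w+2\le s\le\kappa/\epsilon,\qquad d\ge\epsilon^{-8},\qquad N\ge C\epsilon^{-2}\log d.$$

Every quantum algorithm for Lasso on $\mathcal P(s,\kappa,\epsilon)$ makes

$$\Omega\Big(\frac s\kappa\sqrt{\frac d\epsilon}\cdot\frac{\kappa^{10/w}}{w^8}\Big)$$

queries. The implied constant is absolute, and the hard inputs satisfy (RE) for all $|J|\le1/\epsilon$.

These theorems are proved in Sections 5 and 6.

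**Corollary 4.3** (High-dimensional optimality). There is an absolute $\kappa_0>0$ such that the following holds for all sufficiently small $\epsilon$. Let $0\le\kappa\le\kappa_0$, $\log_2(1/\epsilon)\le s\le1/\epsilon$, $d\ge\epsilon^{-8}$, and $N\ge C\epsilon^{-2}\log d$. The quantum query complexity of Lasso on $\mathcal P(s,\kappa,\epsilon)$ is

$$\widetilde\Theta\big(\sqrt{d/\epsilon}\,\min\{s/\kappa,1/\epsilon\}\big).$$

*Proof.* If $s/\kappa\le1/\epsilon$, the first term of Theorem 4.1 dominates. Otherwise use AQFW, which costs $\widetilde O(\sqrt d\,\epsilon^{-3/2}+\epsilon^{-2})$ on every input (Anonymous, 2026, Theorem 4.1).

For the lower bound, put $\kappa_0=2^{-142}$, $s_1=\min\{s,\lfloor\kappa_0/\epsilon\rfloor\}$, and $\kappa_1=\max\{\kappa,s_1\epsilon\}$. Then $\epsilon\le\kappa_1\le\kappa_0$ and $s_1/\kappa_1\ge\frac12\min\{s/\kappa,1/\epsilon\}$. Take the largest even $w$ with $\kappa_1\le(2^{70}w)^{-w}$. It satisfies $2w+2\le\log_2(1/\epsilon)\le s_1$, and maximality gives $\kappa_1^{-1/w}=O(w)$. Apply Theorem 4.2 to $(s_1,\kappa_1)$. Its inputs lie in $\mathcal P(s,\kappa,\epsilon)$, and the factor lost is $O(w^{18})$. □

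The next theorem shows that this formula fails for constant $s$.

**Theorem 4.4** (Bounded sparsity; proof in Appendix C). Fix $s\ge1$. Lasso on $\mathcal P(s,0,\epsilon)$ can be solved with

$$\widetilde O\big((\sqrt d+\epsilon^{-2})\,\epsilon^{-\frac32(1-3^{-s})}\big)$$

queries. For $s\ge6$, small $\epsilon$, and $d,N$ as in Theorem 4.2, it requires $\Omega(\sqrt d\,\epsilon^{-3/2+50/s})$ queries. Constants and powers of logarithms may depend on $s$.

### 4.4 THE DRAW INTERFACE

We analyze an ideal run in which all estimates and selections meet their guarantees. The real run can be coupled to it until the first subroutine failure. There are polynomially many calls, so Proposition 3.3 makes the total failure probability at most $1/100$.

**Lemma 4.5** (Many or few violators). Let $k\ge2$ be an integer and $\rho>0$.

(a) If $|V_{\rho/2}|\ge k$, then $\mathrm{Draw}(S,k,\rho)$ returns a member of $V_{\rho/4}$ with probability at least $1/2$.

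(b) If $|V_{\rho/2}|<k$, $r\ge\rho$, and $j\in V_r$, then $\mathrm{Draw}(S,k,r)$ returns $j$ with probability at least $1/(3k)$.

*Proof.* In (a), $U$ meets $V_{\rho/2}$ with probability at least $1-1/e$, and selection loses at most $\rho/4$. In (b), the event $U\cap V_{\rho/2}=\{j\}$ has probability at least $\frac1k(1-\frac1k)^{k-1}\ge\frac1{3k}$. On this event the returned column has violation at least $3r/4\ge\rho/2$, so it is $j$. □

## 5 CONVERGENCE AND QUERY COST

Fix $u$ as in (S), with support $J$. In the phase with parameter $H\ge\epsilon$, define

$$E(\theta):=F(\theta)-F(u),\qquad R:=160\sqrt{mH}.$$

Note that $\rho R=H/16$.

**Lemma 5.1** (Localization). Every feasible $\theta$ satisfies $E(\theta)\ge-H$. If $E(\theta)\le H/4$, then $g(\theta)\le H$. If $E(\theta)\le4H$, then $\|(\theta-u)_J\|_1\le R$.

*Proof.* Put $z=\theta-u$ and $D=\|\theta\|_1-\|u\|_1$. Then $D\ge\|z_{J^c}\|_1-\|z_J\|_1$. Inside the cone of (RE), we have $\|z_J\|_1\le\sqrt m\|z\|_X$. Outside it, $D\ge2\|z_J\|_1$. In both cases,

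$$D\ge-\sqrt m\|z\|_X,\qquad\|z_J\|_1\le\max\{\sqrt m\|z\|_X,\;D/2\}. \tag{2}$$

Lemma 3.2(iii), with $S=[d]$ and no penalty, gives $\|z\|_X\le\sqrt{g(\theta)}+\sqrt{H/2}$. Since $E(\theta)=g(\theta)-g(u)+\lambda D$,

$$E(\theta)\ge g(\theta)-\frac H2-\frac{\sqrt H(\sqrt{g(\theta)}+\sqrt H)}{64}\ge\frac{127\,g(\theta)-67H}{128}.$$

This proves the first two claims. If $E(\theta)\le4H$, it also gives $g(\theta)\le5H$, so $\|z\|_X\le3\sqrt H$. Moreover $\lambda D\le E(\theta)+g(u)\le5H$, so $D\le2R$. The last claim now follows from (2). □

**Lemma 5.2** (One phase). Suppose a phase starts with $E(\theta_S)\le4H$. It adds $O(m)$ columns, and it ends with $E(\theta_S)\le H/8$ except with probability $\epsilon/100$.

*Proof.* Step 3 adds every returned column of violation at least $\rho/4$, and none of violation below $\rho/8$. By Lemma 3.2(i), each addition lowers $E(\theta_S)$ by at least $\rho^2/1024$. Since $E(\theta_S)$ stays in $[-H,4H]$, the number $n_{\rm add}$ of additions in the phase is at most $C_1k$, for an absolute constant $C_1$.

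By Lemma 5.1, $\|u_{S^c}\|_1\le\|(\theta_S-u)_J\|_1\le R$ throughout the phase. Hence the potential

$$\Psi:=\frac{n_{\rm add}}k-\frac{\|u_{S^c}\|_1}R$$

stays in $[-1,C_1]$. It never decreases. We show that while $E(\theta_S)>H/8$, its expected increase per iteration is at least $\rho/(24k)$.

*Case 1: $|V_{\rho/2}|\ge k$.* The threshold $\rho$ is chosen with probability $\rho/8$. By Lemma 4.5(a), a column is added with probability at least $\rho/16$. This raises $\Psi$ by at least $1/k$.

*Case 2: $|V_{\rho/2}|<k$.* For every $v\le4$, the thresholds not exceeding $v$ sum to at least $v-\rho$. Lemma 3.2(ii) therefore gives

$$\sum_rr\,\|u_{V_r}\|_1\ge\sum_{j\notin S}|u_j|\,(v_j(S)-\rho)\ge\frac H8-\rho R=\rho R.$$

The sets $V_r$ are disjoint from $S$. By Lemma 4.5(b), the expected increase of $\Psi$ is at least

$$\sum_r\frac r8\cdot\frac{\|u_{V_r}\|_1}{3kR}\ge\frac\rho{24k}.$$

From any state of the phase, the expected time to reach $E(\theta_S)\le H/8$ is thus at most $24(C_1+1)k/\rho$. By Markov's inequality, each block of twice this length succeeds with probability at least $1/2$. Success persists because $\Phi(S)$ never increases. So $O(\log(1/\epsilon))$ blocks suffice. □

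**Proof of Theorem 4.1.** *Accuracy.* The first phase starts with $E(0)\le L(0)\le1\le4H_0$. A successful phase ends with $E(\theta_S)\le H/8$ and $g(\theta_S)\le H$. Halving $\lambda$ changes the excess of this vector to

$$\tfrac12\big(E(\theta_S)+g(\theta_S)-g(u)\big)\le H=4\cdot(H/4).$$

The next phase therefore meets the hypothesis of Lemma 5.2. All phases succeed except with probability $1/100$. The output then has $E(\theta)\le\epsilon/4$, so $g(\theta)\le\epsilon$.

*The restricted problems.* Put $\delta=(\rho/160)^2$. In each phase, estimate all normalized inner products among $y$ and the columns in $S$ to error $\delta/8$. These determine $F$ on feasible vectors supported in $S$ to error $3\delta/8$, apart from an additive constant. A $\delta$-minimizer can then be computed without further queries. As $|S|=O(m\log(1/\epsilon))$, this costs $\widetilde O(m^2/\delta)=\widetilde O(m^3/H)$ per phase.

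*The searches.* By Lemma 3.2(iii), the violations at this $\delta$-minimizer are within $\rho/32$ of $v_j(S)$. Step 3 therefore costs $\widetilde O(1/\rho)$. Count the unlikely event $|U|>2d/k+\widetilde O(1)$ as a subroutine failure. Proposition 3.3 then implements Draw with

$$\widetilde O\big((\sqrt{d/k}+1)/r\big) \tag{3}$$

queries. Averaging over $r$, an iteration costs $\widetilde O(\sqrt{d/k}+1/\rho)$. The searches of a phase have expected cost

$$\widetilde O\big(\sqrt{dk}/\rho+k/\rho^2\big)=\widetilde O\big(m\sqrt{d/H}+m^2/H\big).$$

Sum over the phases, and abort if the cost exceeds $100$ times this bound or $|S|$ exceeds its bound. The total failure probability remains below $1/3$. □

## 6 THE HARD INPUTS

A column with bias $\mu$ and independent noise costs about $1/\mu$ queries to recognize. However, its noise prevents it from carrying much weight. We give it a partner that cancels the noise, and hide the two among so many columns that matching them is too expensive. Each such group of columns encodes one bit. Additional known columns make a few pairs profitable exactly when their bits satisfy a term of a DNF formula.

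### 6.1 THREE BOOLEAN LOWER BOUNDS

The function $\mathrm{Pair}$ takes an $n\times B$ sign matrix, and has parameters $\epsilon\le\mu\le1/2$.

- Its value is $0$ if all column means lie in $[-\epsilon/4,\epsilon/4]$.
- Its value is $1$ if two columns have means within $\epsilon/4$ of $\mu$ and are never both $-1$ in the same row, while all other means lie in $[-\epsilon/4,\epsilon/4]$.

The following lemmas are proved in Appendix B.

**Lemma 6.1** (Hidden pair). If $B\ge\mu^{-6}$ and $n\ge C'\epsilon^{-2}\log B$ for a large absolute $C'$, then $Q(\mathrm{Pair})=\Omega(\sqrt B/\mu)$.

**Lemma 6.2** (Narrow DNF). For even $w$ with $2\le w\le M$, there is a family $\mathcal T$ of at most $(2^{30}w)^wM^6$ subsets of $[M]$, each of size $w$, such that $\mathrm{DNF}(x):=\bigvee_{A\in\mathcal T}\bigwedge_{i\in A}x_i$ has $Q(\mathrm{DNF})=\Omega(M^{1-10/w}/w^3)$.

**Lemma 6.3** (Separated outer function). For each $p\ge1$, there is a partial Boolean function $\mathrm{Code}$ on $p$ bits whose inputs have pairwise Hamming distances above $p/4$, with $Q(\mathrm{Code})=\Omega(p)$.

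### 6.2 PROOF OF THEOREM 4.2

We reduce $\mathrm{Code}\circ\mathrm{DNF}\circ\mathrm{Pair}$ to Lasso.

**Step 1: parameters.** Let $n$ be the largest power of two with $4n\le N$, and set

$$p=\Big\lfloor\frac s{2w+2}\Big\rfloor,\qquad\Gamma=\frac{2^{15}\epsilon}p,\qquad t=\frac{2^{-18}}w\sqrt{\frac\epsilon{p\kappa}},$$

$$\mu=\frac{2w\Gamma}t=2^{34}w^2\sqrt{\frac{\epsilon\kappa}p},\qquad M=\Big\lfloor\frac{2^{-68}}{\kappa w^4}\Big\rfloor,\qquad B=\Big\lfloor\frac d{2pM}\Big\rfloor.$$

The hypotheses give $p\le\kappa/\epsilon$ and $\kappa w^5\le2^{-68}$. Hence $M\ge w$, $\epsilon\le\mu\le1/2$, $\Gamma\le t^2$, and $B\ge\mu^{-6}$. They also give

$$pt\le2^{-18}/w,\qquad pM\mu^2\le\epsilon,\qquad3\mu(pt)^2\le\epsilon,\qquad11\cdot2^{10}\kappa pt^2\le\epsilon. \tag{4}$$

The input consists of sign matrices indexed by $(\ell,i)\in[p]\times[M]$. Let $x_{\ell i}$ be their Pair values and $b_\ell=\mathrm{DNF}(x_\ell)$. Write $|b|$ for the Hamming weight of $b$.

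**Step 2: the objective.** We use three kinds of columns: data columns $(\ell,i,j)$ with $j\in[B]$, term columns $(\ell,A)$ with $A\in\mathcal T$, and blank columns. Since $|\mathcal T|\le\kappa^{-7}$, we have $p(|\mathcal T|+1)\le2\epsilon^{-7}\le d/2$. At least $p$ of the $d$ columns are therefore blank. Assign one to each $\ell$, and let $\theta^0$ put weight $1/p$ on each of these. Define the linear forms

$$t_\ell(\theta)=\sum_A\theta_{\ell A},\qquad a_{\ell i}(\theta)=\sum_j\theta_{\ell ij}-\frac1w\sum_{A\ni i}\theta_{\ell A}.$$

Let $\Xi\in[-1,1]^{n\times d}$ contain the input signs in its data columns, the constant $-\mu(1-\frac1{2w})$ in its term columns, and zero elsewhere. Fix $G\in\{\pm1\}^{n\times d}$ such that all entries of $G^\top G/n-I$ have magnitude at most $\epsilon/32$. A random matrix works by Hoeffding's inequality. Put

$$f(\theta)=\sum_{\ell,i}a_{\ell i}(\theta)^2+\frac\Gamma{t^2}\sum_\ell t_\ell(\theta)^2+\frac{\|\Xi\theta-\mathbf 1\|_2^2}n-1+2^{10}\kappa\,\frac{\|G(\theta-\theta^0)\|_2^2}n.$$

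**Step 3: realization as Lasso.** The first two sums are the squared norm of a linear map with $p(M+1)\le n$ rows. Its columns have $\ell_1$ norm at most $2$. Pad it to $n$ rows and multiply by a Hadamard sign matrix. The two sums then become a mean square over $n$ rows with entries in $[-2,2]$.

Thus $f+1$ is realized by three blocks of $n$ rows. Scale these blocks and their labels by $1/8$. Add $n$ rows with all entries $1/2$ and label $1$, and pad with zero rows. The resulting input has entries in $[-1,1]$, each computable with $O(1)$ queries to the sign matrices. Its loss is

$$L(\theta)=\omega\Big[f(\theta)+1+64\Big(1-\tfrac12\sum_j\theta_j\Big)^2\Big],\qquad\omega=\frac n{64N}\in[2^{-9},2^{-8}].$$

For feasible $\theta$, let $\zeta=1-\sum_j\theta_j\ge0$. Delete the negative entries of $\theta$ and add the missing mass to any coordinate. This gives a probability vector $q$ with $\|q-\theta\|_1\le\zeta$. The partial derivatives of $f$ are bounded by $16$ on the ball, so $f$ rises by at most $16\zeta$. The last term in the bracket falls by at least $32\zeta$. Hence $L(q)\le L(\theta)$. We may therefore work with probability vectors, on which $L-\omega f$ is constant.

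To check (RE), take $|J|\le1/\epsilon$ and $z$ in its cone. Then $\|z\|_1^2\le16\|z_J\|_2^2/\epsilon$, so the block containing $G$ gives

$$\|z\|_X^2\ge2^{10}\omega\kappa\Big(\|z\|_2^2-\frac\epsilon{32}\|z\|_1^2\Big)\ge\kappa\|z_J\|_2^2.$$

**Step 4: a lower bound on the objective.** Let $q$ be a probability vector. Each data column $(\ell,i,j)$ has mean at most $\mu x_{\ell i}+\epsilon/4$. Substituting the definition of $a_{\ell i}$, the mean of $\Xi q$ is at most

$$\frac\epsilon4+\mu\sum_{\ell,i}|a_{\ell i}(q)|+\mu\sum_{\ell,A}q_{\ell A}\Big(\frac1w\sum_{i\in A}x_{\ell i}-1+\frac1{2w}\Big).$$

The last parenthesis equals $1/(2w)$ for a satisfied term and is negative otherwise. It is thus at most $b_\ell/(2w)$. The quantity $\|\Xi q-\mathbf 1\|_2^2/n-1$ is at least $-2$ times the mean of $\Xi q$. Using $a^2-2\mu|a|\ge-\mu^2$, $\mu/w=2\Gamma/t$, and (4), we get

$$f(q)\ge\Gamma\sum_\ell\big(t_\ell(q)/t-b_\ell\big)^2-\Gamma|b|-\tfrac32\epsilon. \tag{5}$$

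**Step 5: a sparse near-minimizer.** Start from $\theta^0$. For each $\ell$ with $b_\ell=1$, remove mass $2t$ from its blank column. Put mass $t$ on one satisfied term, and mass $t/(2w)$ on each of the $2w$ columns in that term's hidden pairs. The result is a probability vector $u$ with at most $p(2w+2)\le s$ nonzero entries.

We bound the parts of $f(u)$ in turn.

- All $a_{\ell i}(u)$ vanish, and $t_\ell(u)=tb_\ell$. The first two sums contribute $\Gamma|b|$.
- The mean of $\Xi u$ is at least $\mu t|b|/(2w)-\epsilon/4=\Gamma|b|-\epsilon/4$.
- The data part of $\Xi u$ has entries in $[0,pt]$, because paired columns are never both $-1$. Its mean is at most $2\mu pt$. The term part is a constant in $[-\mu pt,0]$. Hence $\|\Xi u\|_2^2/n\le3\mu(pt)^2\le\epsilon$.
- The vector $u-\theta^0$ has at most $1/\epsilon$ nonzero entries, so $\|G(u-\theta^0)\|_2^2/n\le2\|u-\theta^0\|_2^2\le11pt^2$. By (4), the last part of $f(u)$ is at most $\epsilon$.

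Therefore

$$f(u)\le-\Gamma|b|+\tfrac52\epsilon. \tag{6}$$

Equations (5) and (6) give $g(u)\le4\omega\epsilon\le\epsilon/2$. This proves (S).

**Step 6: decoding.** Convert any $\epsilon$-optimal output to a probability vector $q$ as in Step 3. Then $f(q)\le f(u)+512\epsilon$, so

$$\sum_\ell\big(t_\ell(q)/t-b_\ell\big)^2\le516\,\epsilon/\Gamma<p/32.$$

Rounding $t_\ell(q)/t$ to the nearest bit makes fewer than $p/8$ errors. This determines $b$, and hence $\mathrm{Code}(b)$. By Proposition 3.4 and Lemmas 6.1–6.3, the number of queries is

$$\Omega\Big(p\cdot\frac{M^{1-10/w}}{w^3}\cdot\frac1\mu\sqrt{\frac d{pM}}\Big)=\Omega\Big(\frac p\kappa\sqrt{\frac d\epsilon}\cdot\frac{\kappa^{10/w}}{w^7}\Big).$$

Since $p=\Omega(s/w)$, the theorem follows. □

## 7 CONCLUSION, LIMITATION, AND DISCUSSION

**Conclusion:** In high dimension and from logarithmic sparsity upward, the ratio $s/\kappa$ governs the quantum cost of sparse Lasso. Without conditioning, AQFW remains optimal up to logarithms in this range, but it is not optimal for any fixed $s$.

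**Limitation:** We count queries only. The constants and the condition $d\ge\epsilon^{-8}$ have not been optimized. Theorem 4.4 leaves the exact exponent for each fixed $s$ open.

**Discussion:** The hard inputs have a sparse near-minimizer, but their exact minimizers may have larger support. Our algorithms also cover the stronger promise of an exactly sparse minimizer. We do not know whether the full factor $1/\kappa$ is necessary under that promise.

## A PROOFS FOR SECTION 3

**Proof of Lemma 3.2(i).** Let $a=\pm e_j$, with sign opposite to that of $\partial_jL(\theta)$. Since $\|a-\theta\|_X\le2$, expanding the loss gives

$$F((1-\gamma)\theta+\gamma a)\le F(\theta)-\gamma v_j(\theta)+4\gamma^2\qquad(0\le\gamma\le1).$$

The same holds for $a=0$ with $v_0$ in place of $v_j$. Optimality of $\theta_S$ forces $v_0(S)\le0$, and $v_j(S)\le0$ for $j\in S$. As $|\partial_jL|\le4$, all violations are at most $4$. Taking $\gamma=v_j(S)/8$ gives the stated decrease.

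**Proof of (ii).** By convexity of $L$,

$$\Phi(S)-F(u)\le v_0(S)+\sum_j|u_j|\big(|\partial_jL(\theta_S)|-\lambda\big)=(1-\|u\|_1)v_0(S)+\sum_j|u_j|v_j(S).$$

Drop the terms that are nonpositive by (i).

**Proof of (iii).** For $0<\gamma<1$,

$$\Phi(S)\le F((1-\gamma)\theta_S+\gamma\theta)\le(1-\gamma)\Phi(S)+\gamma F(\theta)-\gamma(1-\gamma)\|\theta-\theta_S\|_X^2.$$

Subtracting $\Phi(S)$, dividing by $\gamma$, and letting $\gamma\to0$ gives $\|\theta-\theta_S\|_X^2\le\delta$. Each partial derivative of $L$ therefore changes by at most $2\sqrt\delta$. The identity $v_0(\theta)=F(\theta)+\|\theta\|_X^2-\|y\|_2^2/N$ shows that $v_0$ changes by at most $\delta+2\sqrt\delta$. □

## B PROOFS FOR SECTION 6

### B.1 COMPARING A NULL LAW WITH A PLANTED LAW

Encode input bits as signs, so that a query acts by $O|i,c\rangle=x_i^c|i,c\rangle$ for $c\in\{0,1\}$. Let $\psi_\tau(x)$ be the state after $\tau$ queries and the following input-independent unitary.

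Fix a product *null law* with orthonormal product basis $(\chi_I)$. The expansion of $\psi_\tau$ uses only sets with $|I|\le\tau$. Write $\|\cdot\|$ for the root-mean-square norm under the null law, and $\|\cdot\|_*$ for that under a *planted law*. We use two facts about a $T$-query algorithm.

First, let $\mathcal J$ be a linear map on functions of $x$ that fixes constants, applied to each amplitude. It commutes with the input-independent unitaries. These unitaries and $O$ preserve $\|\cdot\|_*$. Induction gives

$$\|\psi_T-\mathcal J\psi_T\|_*\le\sum_{\tau<T}\|(O\mathcal J-\mathcal JO)\psi_\tau\|_*. \tag{7}$$

Second, suppose $\psi^\circ(x)$ has the same distribution under both laws. Apply the accepting projector and the triangle inequality. The two acceptance probabilities then differ by at most

$$2\big(\|\psi_T-\psi^\circ\|+\|\psi_T-\psi^\circ\|_*\big). \tag{8}$$

### B.2 PROOF OF LEMMA 6.1

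The null law is uniform. For a pair $(j,j')$ of distinct columns, the planted law changes only those columns. Independently in each row, they equal $(+,+)$ with probability $\mu$, and each of $(+,-)$ and $(-,+)$ with probability $(1-\mu)/2$. Hoeffding's inequality shows that Pair equals $0$ under the null law and $1$ under the planted law, each with probability at least $0.99$. Expectations below are over a uniformly random ordered pair.

**The comparison map.** Let $\mathcal J\chi_I=0$ if $I$ meets both planted columns. Otherwise, obtain $\mathcal J\chi_I$ by replacing each variable $x$ from a planted column with $\tilde x=(x-\mu)/\sqrt{1-\mu^2}$.

After either planted column is deleted, the planted law is a product law in which these new monomials are orthonormal. Thus $\mathcal J$ is an isometry from $\|\cdot\|$ to $\|\cdot\|_*$ on the sets avoiding $j'$, and also on those avoiding $j$. In particular, $\|\mathcal J\phi\|_*\le\sqrt2\|\phi\|$ for every $\phi$.

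**One query.** The map $\mathcal J$ commutes with queries outside the planted columns. Consider the component of $\psi_\tau$ whose query register points into column $j$. Split it as $\phi_0+\phi_1$, where $\phi_0$ uses the sets avoiding $j'$ and $\phi_1$ uses the rest. Each set meets at most $T$ columns, so

$$\mathbb E\|\phi_0\|^2\le\frac1B,\qquad\mathbb E\|\phi_1\|^2\le\frac T{B(B-1)}.$$

The norm bound on $\mathcal J$ gives $\|(O\mathcal J-\mathcal JO)\phi_1\|_*\le2\sqrt2\|\phi_1\|$. For $\phi_0$, compare the matrices of multiplication by $x$ in the bases $(1,x)$ and $(1,\tilde x)$:

$$\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad\begin{pmatrix}\mu&\sqrt{1-\mu^2}\\\sqrt{1-\mu^2}&-\mu\end{pmatrix}.$$

They differ by at most $2\mu$ in operator norm. Different values of the query register are orthogonal, so $\|(O\mathcal J-\mathcal JO)\phi_0\|_*\le2\mu\|\phi_0\|$. Column $j'$ is symmetric. By (7),

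$$\mathbb E\|\psi_T-\mathcal J\psi_T\|_*=O\big(T\mu/\sqrt B+T^{3/2}/B\big).$$

**Acceptance probabilities.** Let $\psi^\circ$ be the part of $\psi_T$ on sets avoiding both columns. It has the same distribution under both laws, is fixed by $\mathcal J$, and satisfies $\mathbb E\|\psi_T-\psi^\circ\|^2\le2T/B$. Also,

$$\|\psi_T-\psi^\circ\|_*\le\|\psi_T-\mathcal J\psi_T\|_*+\sqrt2\|\psi_T-\psi^\circ\|.$$

By (8), the average distinguishing advantage is $O(T\mu/\sqrt B+T^{3/2}/B+\sqrt{T/B})$. Computing Pair requires constant advantage. Since $\sqrt B/\mu\le B^{2/3}$, this forces $T=\Omega(\sqrt B/\mu)$. □

### B.3 PROOF OF LEMMA 6.2

Set

$$h=w/2,\qquad\sigma=2^{-20}M^{-2/h},\qquad\pi=2^{-30}M^{-3/h}/w,\qquad\beta=\sigma\pi/w.$$

We rule out $T\le\beta M/w=2^{-50}M^{1-10/w}/w^3$ queries.

**Choosing the terms.** Sample $W=\lceil6M\beta^{-h}\rceil$ independent uniform $w$-subsets of $[M]$. For $|I|\le\beta M/w$, such a subset meets $I$ in at least $i$ points with probability at most $\binom wi(|I|/M)^i\le\beta^i$.

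Fix $1\le i\le h$. By the Chernoff bound, more than $2\beta^iW$ samples do so with probability at most $e^{-\beta^iW/3}\le e^{-2M}$. There are at most $h2^M\le4^M$ pairs $(I,i)$. We can therefore fix the samples so that this fraction is at most $2\beta^i$ for every pair. They form $\mathcal T$, and expectations below are over a uniformly chosen sample $A$.

Our parameters give

$$W\pi^w\le7M^3(2^{20}w\pi)^h=7\cdot2^{-10h}<1/100.$$

In particular, $W\le\pi^{-w}=(2^{30}w)^wM^6$.

**The two laws.** Under the null law, each variable is true independently with probability $\pi$. The formula is then false with probability at least $0.99$. The planted law additionally sets all variables of $A$ to true, which makes the formula true.

Let $P_i$ project onto the $\chi_I$ with $|I\cap A|=i$. Write $P_i\phi=\sum_Z\chi_Z\phi_Z$, where $Z$ ranges over the $i$-subsets of $A$ and $\phi_Z$ does not depend on the variables in $A$. Under the planted law, $|\chi_Z|\le\pi^{-i/2}$. Cauchy–Schwarz gives

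$$\|P_i\phi\|_*\le(w/\pi)^{i/2}\|P_i\phi\|. \tag{9}$$

If $\phi$ has degree at most $T$ and $\|\phi\|=1$, the choice of $\mathcal T$ gives

$$\mathbb E\sum_{i'\ge i}\|P_{i'}\phi\|^2\le2\beta^i\qquad(1\le i\le h). \tag{10}$$

**One query.** Take $\mathcal J=P_0+\dots+P_{h-1}$. A query changes $|I\cap A|$ by at most one, so $(O\mathcal J-\mathcal JO)\psi_\tau$ lies on levels $h-1$ and $h$. Its null norm is at most $\|(1-\mathcal J)O\psi_\tau\|+\|(1-\mathcal J)\psi_\tau\|$. By (9) and (10), its expected planted norm is at most

$$\sqrt2\,(w/\pi)^{h/2}\cdot2\sqrt{2\beta^h}=4\sigma^{h/2}.$$

Equation (7) now gives $\mathbb E\|\psi_T-\mathcal J\psi_T\|_*\le4M\sigma^{h/2}\le2^{-8}$.

**Acceptance probabilities.** Take $\psi^\circ=P_0\psi_T$, which does not depend on the variables in $A$. By (9) and (10),

$$\mathbb E\|\mathcal J\psi_T-\psi^\circ\|_*\le\sum_{i\ge1}\sqrt{2\sigma^i}\le2^{-9},\qquad\mathbb E\|\psi_T-\psi^\circ\|\le\sqrt{2\beta}\le2^{-9}.$$

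The average advantage in (8) is at most $2^{-6}$. This is too small to compute the formula. □

### B.4 PROOF OF LEMMA 6.3

Greedy packing gives at least $2^{p/6}$ strings with pairwise distances above $p/4$. Multilinear polynomials of degree at most $p/100$ form a space of dimension below $2^{p/6}$. Hence some nonzero real function $\varphi$ on these strings is orthogonal to all of them. Define $\mathrm{Code}(b)=\mathbf 1[\varphi(b)>0]$ on the support of $\varphi$.

The acceptance probability $P$ of a $T$-query algorithm has degree at most $2T$. If the algorithm computes Code, then $\sum_b\varphi(b)(P(b)-\frac12)>0$. Therefore $2T>p/100$. □

## C PROOF OF THEOREM 4.4

**Lower bound.** Let $w$ be the largest even integer with $2w+2\le s$, so $w\ge s/5$. For small $\epsilon$, apply Theorem 4.2 with $\kappa=s\epsilon$.

**Upper bound: setup.** Sample $O(\epsilon^{-2}\log d)$ rows. With probability at least $0.99$, this changes the loss by at most $\epsilon/16$ uniformly on the ball (Anonymous, 2026, Lemma F.2). From now on, $L$ denotes the sampled loss. The vector $u$ is $\epsilon$-optimal for it, and it suffices to reach loss $L(u)+\epsilon/4$.

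Set $\lambda=0$. Read $y$ and every column returned by Draw in full. We then know $\theta_S$, $\Phi(S)$, and the violations of returned columns exactly.

Use phases $H=4^j\epsilon$, decreasing from the value in $[1,4)$ to $\epsilon$. A phase starts with $\Phi(S)\le L(u)+H$ and must reach $\Phi(S)\le L(u)+H/4$. If this does not already hold, one of the nine numbers $\Phi(S)-iH/8$, $0\le i\le8$, lies in $(L(u)+H/8,\,L(u)+H/4]$. We try all nine and take the union of the resulting sets. We may thus assume that a target $\tau$ in this interval is known.

Put $K=8/H$, $\rho=H/8$, $D=\sqrt d+\epsilon^{-2}$, and $\alpha_i=\frac32(1-3^{-i})$. We construct procedures $\mathrm{Extend}_i$ with the following guarantee.

> If $\Phi(S)\le L(u)+H$ and $S$ omits at most $i$ support coordinates of $u$, then $\mathrm{Extend}_i(S)$ returns $S'\supseteq S$ with $\Phi(S')\le\tau$ with constant probability. It uses $\widetilde O(DK^{\alpha_i})$ queries on every branch.

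For $i=0$, return $S$. For $i\ge1$, set

$$c=K^{\alpha_{i-1}},\qquad k=\lceil K^2c^{-2/3}\rceil,\qquad b=\lceil c^{2/3}\rceil.$$

Since $1\le c\le K^{3/2}$, we have $b\le k$ and $k\ge2$. By (3), a call to $\mathrm{Draw}(S,k,\rho)$ costs $\widetilde O(Dc^{1/3})$, including reading the returned column.

**Step 1: reducing the number of violators.** Call Draw repeatedly, adding each returned column of violation at least $\rho/4$. Stop when $C\log(1/\epsilon)$ consecutive calls add nothing.

The objective can fall by at most $2H$, and each addition gains at least $\rho^2/256$. There are thus $O(K)$ additions, and we cap their number accordingly. This step costs $\widetilde O(DKc^{1/3})$. By Lemma 4.5(a) and a union bound over the visited sets, it ends with $|V_{\rho/2}|<k$ with probability at least $0.99$.

**Step 2: amplifying a guess.** If $\Phi(S)\le\tau$, return $S$. Otherwise Lemma 3.2(ii) and $\|u\|_1\le1$ give a support coordinate $j\notin S$ of $u$ with $v_j(S)\ge\rho$.

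A *trial* makes $b$ independent calls to $\mathrm{Draw}(S,k,\rho)$, adds all returned columns to a copy of $S$, and runs $\mathrm{Extend}_{i-1}$ on that copy. It succeeds if the final set has $\Phi\le\tau$, which can be checked without further queries. By Lemma 4.5(b), the batch contains $j$ with probability $\Omega(b/k)$. By induction, the trial succeeds with probability $\Omega(b/k)$.

Defer the trial's measurements and apply amplitude amplification (Brassard et al., 2002). This produces a successful set with constant probability at cost

$$\widetilde O\Big(\sqrt{k/b}\,\big(b\,Dc^{1/3}+Dc\big)\Big)=\widetilde O(DKc^{1/3}).$$

Since $\alpha_i=1+\alpha_{i-1}/3$, the induction is complete.

Finally, repeat $\mathrm{Extend}_s$ $O(\log(1/\epsilon))$ times in each phase and take the union of the outputs. All phases then succeed with probability at least $0.9$. The total cost is $\widetilde O(D\,\epsilon^{-\alpha_s})$. □
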